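# Labelling pure noise: the least singular value of high-dimensional feature matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

To search $N$ points for a nonlinear relationship, one can evaluate $D$ whitened features at each point and compute the least singular value $s_{\min}$ of the resulting $N\times D$ matrix. Interpreting this number requires knowing what pure noise would have produced. The classical answers assume independent entries, whereas the features of a point may be strongly dependent.

We find the limiting behaviour of $s_{\min}$ for all sample sizes $N\ge D$, as $D\to\infty$, under two assumptions: quadratic polynomials in the features have comparable moments, and quadratic forms concentrate on the scale $D$ at some polynomial rate. If $N-D$ is fixed, the smallest singular values have the same limit law as for a Gaussian matrix. If $N-D\to\infty$, then $s_{\min}/(\sqrt N-\sqrt D)\to1$ in probability. The assumptions hold for polynomials of any fixed degree in a growing number of i.i.d. variables with all moments finite, and for all isotropic log-concave vectors. For $N=D$ we also obtain the limit law of the width of the narrowest centred slab containing the noise.

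## 1 Introduction

In the labelling problem of Lyons and Perez Arribas (2018), one is given a feature map $\Phi:\mathcal X\to\mathbb R^D$ and a probability measure $\mu$, the background noise. A function $f=\langle\theta,\Phi\rangle$ is a *$(\mu,\delta)$-label* for a cloud of points if it maps the cloud into an interval $I\ni0$ with $\mu(f\in I)<\delta$.

Their algorithm obtains its candidate from the least singular vector of the matrix $\Gamma$ with rows $\Phi(X_1),\dots,\Phi(X_N)$. Their analysis of false discoveries rests on a lower bound for $s_{\min}(\Gamma)$ when the $X_a$ are independent samples from $\mu$. That bound is informative only when $N$ is much larger than $D$. As they observe, the sharp results of random matrix theory do not apply, because the entries of a row are dependent.

Our objective is to prove the sharp results for such matrices.

### 1.1 Feature matrices

Suppose that $\Phi$ is *admissible*, meaning that it is whitened and satisfies the two assumptions of Definition 1. We prove the following as $D\to\infty$.

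* If $N-D$ is fixed, the smallest singular values of $\sqrt D\,\Gamma$ have the same joint limit law as in the Gaussian case (Theorem 12). For $N=D$,
$$\mathbb P\big(\sqrt D\,s_{\min}(\Gamma)>t\big)\longrightarrow e^{-t-t^2/2}.$$
* If $N-D\to\infty$, at any speed, then $s_{\min}(\Gamma)/(\sqrt N-\sqrt D)\to1$ in probability (Theorem 15).

The main example is the multivariate Vandermonde matrix of fixed degree $m$ in $d\to\infty$ i.i.d. variables with all moments finite. Each row then has about $d^m/m!$ entries, which are functions of only $d$ random numbers.

Many subspaces of this feature space are far from Gaussian. For centred variables of unit variance, the projection of $\Phi(x)$ onto the features $x_1x_2,\dots,x_1x_d$ has squared length close to $x_1^2d$. This does not in general concentrate, although the rank of the projection diverges.

The central step of the paper shows that the null spaces produced by the data avoid such subspaces (Theorem 9). We restrict the moment tensors of $\Phi(X)$ to the current null space and follow them as points are added. They contract towards their Gaussian values. In turn, control of the fourth tensor supplies the concentration needed to continue. In this way an assumption about subspaces of dimension nearly $D$ propagates down to dimension one.

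### 1.2 Random matrices

The displayed law is due to Edelman (1988) for Gaussian matrices. Tao and Vu (2010) proved it for i.i.d. entries with enough moments. For i.i.d. entries, Bai and Yin (1993) found the limit of $s_{\min}$ when $N/D$ converges to a number greater than one, and Rudelson and Vershynin (2009) proved a lower bound of the right order for all $N\ge D$ in the subgaussian case.

For dependent entries, concentration of quadratic forms gives the Marchenko–Pastur law (Bai and Zhou, 2008). Bryson, Vershynin and Zhao (2021) verified this concentration for multilinear monomials. That law does not control individual singular values. Srivastava and Vershynin (2013) bounded $s_{\min}$ when $N/D$ is large. Chafaï and Tikhomirov (2018) obtained the Bai–Yin limit when every projection of large rank concentrates, which includes log-concave rows but excludes the example above. Bounds without a limit law are known for square log-concave matrices (Adamczak et al., 2012) and for rectangular matrices of polynomial features (Bhaskara et al., 2019).

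In approximation theory, the standard stability theorem for independent points uses logarithmic oversampling (Cohen, Davenport and Leviatan, 2011), while Chkifa and Dolbeault (2023) reach $N=D$ by choosing the points adaptively. We know of no earlier limit law at $N=D$ for polynomial features of degree at least two, or for general log-concave rows. Some high-dimensional assumption is necessary: for trigonometric polynomials in one variable, $s_{\min}$ is exponentially small in $\sqrt D$ (Tucci and Whiting, 2012).

We borrow several ideas. The reduction to a few rows projected onto the null space of the others, and the sampling of columns of the inverse, come from Tao and Vu. Theorem 9 is an analogue, for subspaces chosen by the data, of the principle that typical marginals are Gaussian (Sudakov, 1978). Section 4.2 uses the barrier method of Batson, Spielman and Srivastava (2012), randomised as by Srivastava and Vershynin and regularised in the spirit of Chafaï and Tikhomirov.

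### 1.3 Outline of paper

Section 2 defines admissible feature maps and gives examples. Section 3 follows the null space and the inverse of the feature matrix as points are added. Section 4 proves the limit theorems and applies them to false discoveries.

## 2 Admissible feature maps

Let $X$ have law $\mu$, and put $v=\Phi(X)\in\mathbb R^D$. We consider a sequence of such vectors with $D\to\infty$. The rows $v_1,\dots,v_N$ of $\Gamma$ are independent copies of $v$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The pseudoinverse of $A$ is $A^+$.

**Definition 1 (Admissible).** The feature map is admissible if $\mathbb E\,vv^T=I$ and there are constants $0<\beta\le1$, $C_0$ and $C_p$, independent of $D$, such that:

**(A)** $\|Q(v)\|_p\le C_p\|Q(v)\|_2$ for every $2\le p<\infty$ and every polynomial $Q$ of degree at most two;

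**(B)** $\operatorname{Var}(v^TAv)\le C_0D^{2-\beta}\|A\|^2$ for every symmetric matrix $A$.

The vector $v$ need not be centred or have a density. From now on, constants $C$ may depend on the constants in this definition and on the order of any moment or tensor under discussion. Condition (A) and Minkowski's inequality give, for every matrix $L$,
$$\big\||Lv|^2\big\|_p\le C\|L\|_F^2.\tag{1}$$

**Proposition 2 (Polynomials in many variables).** *Let $X$ have $d$ i.i.d. coordinates, whose law is fixed, is not a point mass, and has all moments finite. Fix $m\ge1$. If $\Phi$ is an orthonormal basis of the polynomials of degree at most $m$ in $L^2(\mu)$, then $\Phi$ is admissible as $d\to\infty$, with $\beta=1/m$.*

**Proof.** The function $Q(v)$ is a polynomial of degree at most $2m$ in $X$. Condition (A) is therefore the dimension-free comparison of moments for polynomials of bounded degree in independent variables (Mossel, O'Donnell and Oleszkiewicz, 2010, Section 3).

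Condition (B) does not depend on the orthonormal basis, so we take products of univariate orthonormal polynomials. Let $E_i$ project onto the features that involve the $i$th variable. Then $\sum_iE_i\preceq mI$, and by symmetry each $E_i$ has rank at most $mD/d$.

Resampling the $i$th variable replaces $v$ by $v-\Delta_i$, where $\Delta_i$ lies in the range of $E_i$. This changes $v^TAv$ by $\Delta_i^TA\Delta_i-2\Delta_i^TAv$. The Efron–Stein inequality, Cauchy–Schwarz and (1) give
$$\operatorname{Var}(v^TAv)\le C\sum_{i=1}^d\Big(\frac Dd\|E_iA\|_F^2+\frac{D^2}{d^2}\|A\|^2\Big)\le C\frac{D^2}{d}\|A\|^2.$$
Finally, $D\le(d+1)^m$. ∎

**Example 3 (Log-concave features).** Every isotropic log-concave vector is admissible. Condition (A) follows from Bourgain's (1991) comparison of moments for polynomials. The Poincaré constant is $O(\log D)$ (Klartag, 2023), so $\operatorname{Var}(v^TAv)\le CD\log D\,\|A\|^2$.

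**Remark 4.** The polynomial rate in (B) cannot be weakened to a subpolynomial one. Let $\varepsilon_D\to0$ more slowly than every power of $D$. Put $v=rg$, where $g$ is standard Gaussian and $r\geq0$ is independent of $g$. Let $r=0$ with probability $D^{-1/2}$, and otherwise let $r^2=(1\pm\varepsilon_D)/(1-D^{-1/2})$ with a random sign.

Then $\|r^2-1\|_p\asymp\varepsilon_D$ for each fixed $p$. Decomposing $Q(rg)$ into Hermite polynomials of $g$ shows that (A) holds, and $\operatorname{Var}(v^TAv)\le C\varepsilon_D^2D^2\|A\|^2$. Yet the square matrix has a zero row with probability tending to one.

We measure concentration inside a subspace $V$, with orthogonal projection $P_V$, by
$$\lambda(V)=\max\Big(1,\ \sup\big\{\operatorname{Var}(v^TAv):A=A^T=P_VAP_V,\ \|A\|_F\le1\big\}\Big).$$

**Lemma 5.** *There is $C_1\ge3$ such that $\lambda(V)\le C_1D^{1-\beta/2}$ for every $V$.*

**Proof.** Let $\|A\|_F\le1$. The part of $A$ with eigenvalues exceeding $t$ in modulus has trace norm at most $1/t$. Apply (1) to this part and (B) to the rest. The standard deviation of $v^TAv$ is at most $C/t+CtD^{1-\beta/2}$. Take $t=D^{-1/2+\beta/4}$. ∎

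**Definition 6.** Put $\gamma=\beta/64$. A subspace $V$ of dimension $n$ is *regular* if $\lambda(V)\le C_1n^{1-\gamma}$.

If $V$ is regular and $x=P_Vv$, then $\operatorname{Var}(|x|^2/n)\le C_1n^{-\gamma}$. Condition (A), with a sufficiently large $p$, shows that the event
$$\mathcal G=\Big\{\big||x|^2/n-1\big|\le n^{-\gamma/4}\Big\}\quad\text{satisfies}\quad\mathbb P(\mathcal G^c)\le Cn^{-3}.\tag{2}$$

For the rest of the paper, $\Phi$ is admissible.

## 3 Extracting null spaces from data

Let $\Gamma_n$ consist of the first $D-n$ rows of $\Gamma$. Define subspaces $V_D=\mathbb R^D\supset V_{D-1}\supset\dots\supset V_1$ by intersecting $V_n$ with the orthogonal complement of the next row. If that row is orthogonal to all of $V_n$, choose any hyperplane of $V_n$ instead, in a measurable way.

Thus $\dim V_n=n$, and $V_n=\ker\Gamma_n$ whenever $\Gamma_n$ has full row rank. Write $P_n=P_{V_n}$.

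### 3.1 Adding one point

For a symmetric tensor $T$ of order $j$, let $T[x]$ and $T[x,x]$ be its contractions with one and two copies of $x$. Let $\operatorname{tr}T$ be its trace over two indices, taken to be zero when $j=1$. The exact leading constant in the next lemma will matter.

**Lemma 7.** *If $T$ is a symmetric tensor of order $j\ge2$ on $\mathbb R^n$, with $n\ge2$, then*
$$\|\operatorname{tr}T\|_F^2\le\frac{n+j-2}{j-1}\|T\|_F^2.$$

**Proof.** Put $p(y)=\langle T,y^{\otimes j}\rangle$. We use the Fischer inner product, in which multiplication by $y_i$ is adjoint to $\partial_i$. Then
$$\|p\|^2=j!\,\|T\|_F^2,\qquad\langle p,|y|^2\Delta p\rangle=\|\Delta p\|^2=j(j-1)\,j!\,\|\operatorname{tr}T\|_F^2.$$
The homogeneous polynomials of degree $j$ are spanned by the products $|y|^{2r}h$, with $h$ harmonic and homogeneous of degree $j-2r$. On such a product, the self-adjoint operator $|y|^2\Delta$ has eigenvalue $2r(n+2j-2r-2)$. This is at most $j(n+j-2)$. ∎

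**Lemma 8.** *Let $V$ be regular of dimension $n\ge2$, and let $V'$ be the hyperplane of $V$ determined by a new row $v$. For every symmetric tensor $T$ of order $j\ge1$ on $V$,*
$$\mathbb E\|T|_{V'}\|_F^2\le\Big(1-\frac jn+Cn^{-1-\gamma/4}\Big)\|T\|_F^2+\binom j2\frac{\|\operatorname{tr}T\|_F^2}{n^2}.$$

**Proof.** Restriction never increases the norm. By enlarging $C$ we may therefore assume that $n^{-\gamma/4}\le1/2$.

Put $x=P_Vv$ and, on the event $\mathcal G$, put $u=x/|x|$. Let $\pi_i$ apply the projection $uu^T$ to the $i$th index of a tensor. These projections commute, so
$$\prod_i(1-\pi_i)\preceq1-\sum_i\pi_i+\sum_{i<i'}\pi_i\pi_{i'}.$$
Using the trivial bound outside $\mathcal G$, we get
$$\mathbb E\|T|_{V'}\|_F^2\le\|T\|_F^2-j\,\mathbb E\big[\|T[u]\|_F^2;\mathcal G\big]+\binom j2\mathbb E\big[\|T[u,u]\|_F^2;\mathcal G\big].$$

Since $\mathbb E\,xx^T$ is the identity on $V$, (1) and (2) give
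$$\mathbb E\big[\|T[x]\|_F^2;\mathcal G\big]\ge(1-Cn^{-3/2})\|T\|_F^2.$$
Each entry of $T[x,x]$ is a quadratic form in $x$, so
$$\mathbb E\|T[x,x]\|_F^2\le\|\operatorname{tr}T\|_F^2+\lambda(V)\|T\|_F^2.$$
On $\mathcal G$ we have $|x|^2=n(1+O(n^{-\gamma/4}))$. The resulting errors are absorbed using regularity and $\|\operatorname{tr}T\|_F^2\le n\|T\|_F^2$. ∎

### 3.2 Adding many points

Let $g$ be standard Gaussian in $\mathbb R^D$. For $V$ of dimension $n$, define
$$T_j=\mathbb E\,v^{\otimes j}-\mathbb E\,g^{\otimes j},\qquad a_j(V)=n^{-j/2}\|T_j|_V\|_F^2.$$
Then $a_0=a_2=0$, and we set $a_{-1}=0$.

**Theorem 9 (Gaussian null spaces).** *With probability $1-O(D^{-\beta/32})$, all of $V_1,\dots,V_D$ are regular. Moreover, for each fixed $n$, the conditional law of $P_nv$ given the data converges weakly, in probability, to the standard Gaussian law, in any orthonormal coordinates on $V_n$.*

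In particular, a normalised function $\langle\theta,\Phi\rangle$ that vanishes at $D-1$ points of noise is asymptotically standard Gaussian at a new point.

**Proof.** Let $\dim V=n$, and let $x,x'$ be independent copies of $P_Vv$. By (1),
$$\mathbb E|\langle x,x'\rangle|^j\le Cn^{j/2}.$$
As $\|\mathbb E\,x^{\otimes j}\|_F^2=\mathbb E\langle x,x'\rangle^j$, it follows that $a_j(V)\le C$. Also $\operatorname{Var}(v^TAv)=2\|A\|_F^2+\langle T_4,A\otimes A\rangle$, so
$$\lambda(V)\le2+n\sqrt{a_4(V)}.\tag{3}$$

We derive two consequences of Lemma 8 for regular $V$. By Lemma 7, the trace term uses up $j/(2n)$ of the decay $j/n$, to leading order. The change of normalisation from $n^{-j/2}$ to $(n-1)^{-j/2}$ uses up the other half. Hence
$$\mathbb E\,a_j(V')\le(1+Cn^{-1-\gamma/4})\,a_j(V).\tag{4}$$

Alternatively, for $j\ge2$ and with $g_V=P_Vg$, write
$$\operatorname{tr}(T_j|_V)=n\,T_{j-2}|_V+\mathbb E(|x|^2-n)x^{\otimes(j-2)}-\mathbb E(|g_V|^2-n)g_V^{\otimes(j-2)}.$$
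The squared norm of the middle term is
$$\mathbb E(|x|^2-n)(|x'|^2-n)\langle x,x'\rangle^{j-2}\le C\lambda(V)\,n^{j/2},$$
by Cauchy–Schwarz. The Gaussian term obeys the same bound. For large $n$, Lemma 8 therefore gives
$$\mathbb E\,a_j(V')\le\Big(1-\frac1{3n}\Big)a_j(V)+\frac Cn\Big(a_{j-2}(V)+\frac{\lambda(V)}n\Big).\tag{5}$$
This also holds for $j=1$, where there is no trace term.

*Large null spaces.* Put $n_1=\lceil D^{1-\beta/4}\rceil$. By Lemma 5, every subspace of dimension $n\ge n_1$ satisfies
$$\lambda(V)/n\le C_1D^{-\beta/4}\le C_1(n/D)^{1/4},$$
and in particular is regular. We claim that
$$\mathbb E\,a_j(V_n)\le M_j(n/D)^{1/4}\qquad(n_1\le n\le D)$$
for suitable constants $M_j$. This follows from (5) by induction on $j$ and, for each $j$, by downward induction on $n$. Indeed, $(1-1/n)^{1/4}\ge1-0.3/n$ for large $n$, and the gap between $1/3$ and $0.3$ absorbs the last term of (5) when $M_j$ is large. Thus
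$$\mathbb E\,a_j(V_{n_1})\le CD^{-\beta/16}.$$

*Small null spaces.* Let $\sigma$ be the largest $n\le n_1$ with $a_4(V_n)>D^{-\beta/32}$, or zero if there is none. This is a stopping time as rows are added. By (3), $V_n$ is regular for $\sigma<n\le n_1$. The product of the factors in (4) is bounded, so
$$\mathbb E\,a_j(V_{\max(n,\sigma)})\le CD^{-\beta/16}\qquad(1\le n\le n_1).$$

Taking $j=4$ and $n=1$ gives $\mathbb P(\sigma>0)\le CD^{-\beta/32}$, which proves the first assertion. For fixed $n$ and $j$, the same bound shows that $T_j|_{V_n}\to0$ in probability. The Gaussian law is determined by its moments, so the second assertion follows. ∎

### 3.3 Estimating the inverse

When $\Gamma_n$ has full row rank, put
$$W_n=(\Gamma_n\Gamma_n^T)^{-1}=(\Gamma_n^+)^T\Gamma_n^+,\qquad U_n=1+\operatorname{tr}W_n.$$
The matrix $W_D$ is empty and $U_D=1$.

**Proposition 10.** *For every $\varepsilon>0$ there are $n_\varepsilon$ and $C_\varepsilon$ with the following property. For all large $D$ and each $n_\varepsilon\le n\le D$, with probability at least $1-\varepsilon$, the matrix $\Gamma_n$ has full row rank and*
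$$\Big|\frac{nU_n}D-1\Big|\le\varepsilon,\qquad\|W_n\|_F^2\le C_\varepsilon\frac{D^2}{n^3}.$$

**Proof.** Let $\mathcal E_n$ be the event that, for every $i>n$, the space $V_i$ is regular and the next row satisfies the corresponding event $\mathcal G$. Theorem 9 and (2) give $\mathbb P(\mathcal E_n^c)\le o(1)+Cn^{-2}$. For large $n$, this event implies full row rank.

Let $v$ be the row added to $\Gamma_i$, and put $x=P_iv$ and $y=(\Gamma_i^+)^Tv$. Block inversion gives
$$W_{i-1}=\begin{pmatrix}W_i&0\\0&0\end{pmatrix}+\frac1{|x|^2}\begin{pmatrix}y\\-1\end{pmatrix}\begin{pmatrix}y\\-1\end{pmatrix}^T.$$
With $\zeta=(1+|y|^2)/U_i$, it follows that
$$\frac{U_{i-1}}{U_i}=1+\frac{\zeta}{|x|^2},\qquad\|W_{i-1}\|_F^2=\|W_i\|_F^2+\frac{2y^TW_iy}{|x|^2}+\frac{\zeta^2U_i^2}{|x|^4}.\tag{6}$$
Conditionally on $\Gamma_i$ we have $\mathbb E\,yy^T=W_i$. Hence $\mathbb E\zeta=1$ and $\mathbb E\,y^TW_iy=\|W_i\|_F^2$, while $\mathbb E\zeta^2\le C$ by (1).

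On $\mathcal G$,
$$\log(U_{i-1}/U_i)=\zeta/i+O\big(\zeta i^{-1-\gamma/4}+\zeta^2i^{-2}\big).$$
Thus $\mathbf 1_{\mathcal E_{i-1}}\big(\log(U_{i-1}/U_i)-1/i\big)$ has conditional mean $O(i^{-1-\gamma/4})$ and conditional second moment $O(i^{-2})$. Summing over $i>n$, and using orthogonality of martingale differences, we obtain
$$\mathbb E\big[\,|\log(nU_n/D)|;\mathcal E_n\big]\le Cn^{-\gamma/4}.$$

Next, put $r_i=1+2/i+Ci^{-1-\gamma/4}$. By (6),
$$\mathbb E[U_{i-1}^2;\mathcal E_{i-1}]\le r_i\,\mathbb E[U_i^2;\mathcal E_i],$$
so $\mathbb E[U_i^2;\mathcal E_i]\le CD^2/i^2$. Using (6) again,
$$\mathbb E\big[\|W_{i-1}\|_F^2;\mathcal E_{i-1}\big]\le r_i\,\mathbb E\big[\|W_i\|_F^2;\mathcal E_i\big]+CD^2/i^4.$$
Therefore
$$\mathbb E\big[\|W_n\|_F^2;\mathcal E_n\big]\le C\sum_{i>n}\Big(\frac in\Big)^2\frac{D^2}{i^4}\le C\frac{D^2}{n^3}.$$
Markov's inequality completes the proof. ∎

## 4 Analysis of false discoveries

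We write $s_1\le s_2\le\cdots$ for singular values in increasing order, and put $k=N-D$. The symbols $o_P$ and $O_P$ denote convergence to zero and boundedness in probability.

### 4.1 Singular values of almost square matrices

We use the following known result.

**Lemma 11** (Edelman, 1988; Ramírez and Rider, 2009). *Fix $k\ge0$ and $r\ge1$. If $B$ is an $(n+k)\times n$ standard Gaussian matrix, then $\sqrt n\,(s_1(B),\dots,s_r(B))$ converges in law, as $n\to\infty$, to a vector $(\xi_1^{(k)},\dots,\xi_r^{(k)})$ with positive, finite entries. Moreover, $\mathbb P(\xi_1^{(0)}>t)=e^{-t-t^2/2}$ for $t\ge0$.*

**Theorem 12.** *Let $\Phi$ be admissible, and fix $k\ge0$ and $r\ge1$. If $N=D+k$ and $D\to\infty$, then*
$$\sqrt D\,\big(s_1(\Gamma),\dots,s_r(\Gamma)\big)\Longrightarrow\big(\xi_1^{(k)},\dots,\xi_r^{(k)}\big).$$

**Proof.** Fix a small $\varepsilon$ and a large $n$, and condition on the event of Proposition 10, which depends only on $\Gamma_n$. Let $\Gamma'$ consist of the last $n+k$ rows, and let the columns of $Z$ be an orthonormal basis of $V_n$. Put
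$$B=\Gamma'Z,\qquad Y=\Gamma'\Gamma_n^+,\qquad S=(I+YY^T)/U_n.$$

*Step 1: reduction to $(B,S)$.* Suppose that $B$ has full column rank, so that $\Gamma$ does too. Since $I-P_n=\Gamma_n^+\Gamma_n$ and $\|\Gamma_n\Gamma^+\|\le1$, we have
$$\|(I-P_n)\Gamma^+\|\le\sqrt{U_n}.$$

For $e\in\mathbb R^n$, the number $|(\Gamma^+)^TZe|^2$ is the least squared norm of a solution of $\Gamma^Tc=Ze$. These solutions are the vectors $c=(-Y^Ta,a)$ with $B^Ta=e$. Hence
$$|(\Gamma^+)^TZe|^2=U_n\min_{B^Ta=e}a^TSa=U_n|Fe|^2,\qquad F=\Pi S^{1/2}(B^T)^+,$$
where $\Pi$ projects onto the orthogonal complement of $S^{1/2}\ker B^T$. Writing $\sigma_i(F)$ for the $i$th largest singular value of $F$, we get
$$\big|s_i(\Gamma)^{-1}-\sqrt{U_n}\,\sigma_i(F)\big|\le\sqrt{U_n}.\tag{7}$$

*Step 2: the limit of $(B,S)$.* For fixed $n$, the pair $(B,S)$ is tight. We claim that in every subsequential limit as $D\to\infty$, the matrix $B$ is standard Gaussian and independent of $S$, and that
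$$\mathbb E\,e^TSe\le1,\qquad\mathbb E\big(e^TSe'-\langle e,e'\rangle\big)^2\le C'_\varepsilon/n\tag{8}$$
for all unit vectors $e,e'$.

Suppose first that $\Gamma'$ is replaced by a Gaussian matrix. Then $B$ is Gaussian and independent of $S$, because $Z^T\Gamma_n^+=0$. Given $\Gamma_n$, we have $\mathbb ES=I$, and the variance of $e^TSe'$ is at most $2\|W_n\|_F^2/U_n^2$. This gives (8), which passes to limits by Fatou's lemma.

To justify the replacement, take a fixed $n'>n$. We have $(I-P_{n'})\Gamma_n^+=[\Gamma_{n'}^+,0]$. Hence replacing $Y$ by $\Gamma'P_{n'}\Gamma_n^+$ changes $Y/\sqrt{U_n}$ by a matrix whose squared Frobenius norm has conditional mean
$$(n+k)\operatorname{tr}W_{n'}/U_n.$$
This holds for both laws of the rows, and by Proposition 10 it tends to zero in probability when $D\to\infty$ and then $n'\to\infty$.

After this change, the entries of $(B,S)$ are polynomials of degree at most two, with bounded coefficients, in the coordinates of the rows of $\Gamma'$ on $V_{n'}$. By Theorem 9 those coordinates are asymptotically independent standard Gaussians, conditionally on $\Gamma_n$. The claim follows.

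*Step 3: the limit model.* Let $b_1\le\dots\le b_n$ be the singular values of the Gaussian matrix $B$, with left and right singular vectors $e_i$ and $f_i$. Then
$$F=\sum_ib_i^{-1}\,\Pi S^{1/2}e_if_i^T.$$

Fix $q>r$. By independence and (8), the compression of $S$ to $\operatorname{span}(e_1,\dots,e_q)+\ker B^T$ tends to the identity in probability as $n\to\infty$. The Gram matrix of $\Pi S^{1/2}e_1,\dots,\Pi S^{1/2}e_q$ is a Schur complement of this compression, so it also tends to the identity.

The remaining terms of $F$ have expected squared Frobenius norm at most
$$\mathbb E\sum_{i>q}b_i^{-2}\le\frac{n-q}{k+q-1}.\tag{9}$$
For this inequality, delete $q$ columns of $B$, and use interlacing and the mean of the inverse Wishart distribution. Consequently, for $i\le r$,
$$\sigma_i(F)=(1+o_P(1))\,b_i^{-1}+O_P\big(\sqrt{n/q}\big).$$

The matrix $F$ depends continuously on $(B,S)$ wherever $B$ has full rank and $S$ is positive definite on $\ker B^T$. In the limit model this has probability tending to one with $n$. We may therefore insert the last estimate into (7). Since $U_n=(1+O(\varepsilon))D/n$, the variables $(\sqrt D\,s_i(\Gamma))^{-1}$ are asymptotically distributed as
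$$\frac{1+O(\varepsilon)+o_P(1)}{\sqrt n\,b_i}+O_P(q^{-1/2})+O(n^{-1/2}),\qquad i\le r.$$
Let $n\to\infty$, then $q\to\infty$, then $\varepsilon\to0$, and apply Lemma 11. ∎

### 4.2 Singular values of tall matrices

In the next two lemmas we assume that $k\to\infty$ and $k/D\to\rho\in[0,\infty)$. The small eigenvalues of $H=\Gamma^T\Gamma$ will lie on the scale $k^2/D$.

When $\rho=0$, condition (B) may say nothing about resolvents on this scale. We show instead that they are essentially supported on a regular null space.

**Lemma 13.** *Fix $M\ge1$. There is an event of probability $1-o(1)$, determined by the first $\max(0,\lceil D-Mk\rceil)$ rows, on which the following holds. Let $H'=\sum_{a\le N'}v_av_a^T$ with $N'\ge D-Mk$, and suppose that $G=(H'-\ell)^{-1}$ is positive definite, with*
$$\ell\le Mk^2/D,\qquad\operatorname{tr}G\le MD/k,\qquad\|G\|_F^2\le MD^2/k^3.$$
*Then, for an independent row $v$,*
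$$\mathbb E_v\big|v^TGv-\operatorname{tr}G\big|=o(D/k),$$
*uniformly over such $H'$ and $\ell$.*

**Proof.** Put $n=\min(D,\lceil k^{1+\gamma/2}\rceil)$. Take the event that $V_n$ is regular, $\Gamma_n$ has full row rank, $U_n\le2D/n$ and $\|W_n\|_F^2\le k^\gamma D^2/n^3$. Its probability tends to one, by Theorem 9 and Proposition 10.

Write $P=P_n$ and $Q=I-P$. Regularity gives
$$\operatorname{Var}(v^TPGPv)\le C_1n^{1-\gamma}MD^2/k^3=o(D^2/k^2).$$
If $n=D$, this finishes the proof.

Otherwise, the rows of $\Gamma_n$ are among the first $N'$ rows, so $\Gamma_n=J(H')^{1/2}$ for a matrix $J$ with $\|J\|\le1$. Since $Q=\Gamma_n^+\Gamma_n$ and $H'G=I+\ell G$,
$$\operatorname{tr}(QGQ)=\operatorname{tr}\big(W_nJ(I+\ell G)J^T\big)\le\operatorname{tr}W_n+\max(\ell,0)\|W_n\|_F\|G\|_F=O\big(k^{-\gamma/4}D/k\big).$$
Finally,
$$\mathbb E_v\big|v^TGv-v^TPGPv\big|\le\operatorname{tr}(QGQ)+2\sqrt{\operatorname{tr}(QGQ)\operatorname{tr}G}=o(D/k).\qquad∎$$

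For $\phi>0$ define
$$z(\phi)=\frac{\phi-1}{\phi(\phi+\rho)}.$$
This function increases up to $\phi_*=1+\sqrt{1+\rho}$, where it attains its maximum $z_*=\phi_*^{-2}$. Note that $z_*k^2/D\sim(\sqrt N-\sqrt D)^2$.

**Lemma 14.** *Fix $\phi,\varepsilon>0$, and put $\ell=(z(\phi)-\varepsilon)k^2/D$. With probability $1-o(1)$, the matrix $H-\ell$ is positive definite and $\operatorname{tr}(H-\ell)^{-1}\le\phi D/k$.*

**Proof.** Put $b=\phi D/k$ and $\tau=\varepsilon k^3/(4\phi D^2)$. Call a number $t$ *feasible* for $H'$ if $H'-t$ is positive definite and $\operatorname{tr}(H'-t)^{-1}\le b$. Feasibility is preserved by decreasing $t$ or adding rows. Define
$$\Lambda(H')=\max_{t\text{ feasible}}\big(t-\tau\operatorname{tr}(H'-t)^{-1}\big).$$
At the maximiser $t$, the derivative of this expression is nonnegative. Thus $G=(H'-t)^{-1}$ satisfies $\|G\|_F^2\le1/\tau$.

We add rows one at a time. If the maximiser ever exceeds $\ell$, the lemma's conclusion holds, and we stop. Otherwise, for the next row $v$, put
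$$q_1=v^TGv,\qquad q_2=\frac{v^TG^2v}{\operatorname{tr}G^2},\qquad\Delta=(1-k^{-1/4})\,\frac{\min(q_2,k^{1/8})}{1+\max(q_1,b)}.$$

By the Sherman–Morrison formula, adding $vv^T$ decreases the trace of the resolvent by $q_2\operatorname{tr}G^2/(1+q_1)$. For large $k$ we have $\Delta\|G\|\le k^{-1/4}$. Subsequently increasing $t$ by $\Delta$ therefore preserves positive definiteness and increases the trace by at most $\Delta\operatorname{tr}G^2/(1-k^{-1/4})$. The net change is nonpositive, so
$$\Lambda(H'+vv^T)\ge\Lambda(H')+\Delta.$$

We start this procedure after $D-j$ rows, where $j=O(k)$ is chosen below. Conditionally on the past, $\mathbb Eq_2=1$ and $\mathbb Eq_2^2\le C$. Together with Lemma 13, this gives
$$\mathbb E\Delta\ge\frac{1-o(1)}{1+b},\qquad\mathbb E\Delta^2\le\frac C{(1+b)^2},$$
uniformly over the steps. By Chebyshev's inequality for martingales, with probability $1-o(1)$, either we stop or the increments sum to at least $(j+k)/(1+b)-o(k^2/D)$.

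At the start, $\operatorname{tr}(H'+s)^{-1}\le j/s+\operatorname{tr}W_j$ for $s>0$. Hence $-j/(b-\operatorname{tr}W_j)$ is feasible when $\operatorname{tr}W_j<b$. Unless we stopped, the final maximiser is thus at least
$$-\frac j{b-\operatorname{tr}W_j}+\frac{j+k}{1+b}-\Big(\frac\varepsilon4+o(1)\Big)\frac{k^2}D.\tag{10}$$

If $\rho>0$, take $j=D$. The first two terms of (10) sum to $(z(\phi)+o(1))k^2/D$.

If $\rho=0$, take $j=Lk$ for a large fixed integer $L$. By Proposition 10, $\operatorname{tr}W_j=(1+o_P(1))D/j$, so the first two terms sum to
$$\Big(-\frac L{\phi-1/L}+\frac{L+1}\phi+o_P(1)\Big)\frac{k^2}D.$$
As $L\to\infty$, the constant tends to $1/\phi-1/\phi^2=z(\phi)$.

In both cases (10) exceeds $\ell$ with probability $1-o(1)$. ∎

**Theorem 15.** *Let $\Phi$ be admissible. If $D\to\infty$ and $N-D\to\infty$, then*
$$\frac{s_{\min}(\Gamma)}{\sqrt N-\sqrt D}\longrightarrow1\quad\text{in probability.}$$

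**Proof.** Passing to subsequences, assume that $k/D\to\rho\in[0,\infty]$. Suppose first that $\rho<\infty$. Lemma 14 with $\phi=\phi_*$ gives the lower bound.

For the upper bound, put
$$h_D(z)=\frac kD\operatorname{tr}\big(H-zk^2/D\big)^{-1}.$$
Fix $0<\phi<1$, and put $z=z(\phi)<0$ and $s=-zk^2/D$. Lemma 14, applied with parameters slightly larger than $\phi$, gives $h_D(z)\le\phi+o_P(1)$.

The same bound holds with one row removed. Thus $G_a=(H-v_av_a^T+s)^{-1}$ satisfies $\operatorname{tr}G_a\le(\phi+o_P(1))D/k$, and also $\|G_a\|_F^2\le\operatorname{tr}G_a/s$. By Lemma 13,
$$v_a^TG_av_a\le(\phi+o_P(1))D/k.$$
By exchangeability, this holds simultaneously for all but an $o_P(1)$ fraction of the indices $a$.

The Sherman–Morrison formula gives the identity
$$k+s\operatorname{tr}(H+s)^{-1}=\sum_{a=1}^N\frac1{1+v_a^TG_av_a}.$$
Dividing by $k$, we find
$$1-zh_D(z)\ge\frac{1+\rho}{\phi+\rho}-o_P(1)=1-z\phi-o_P(1).$$
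Since $z<0$, we conclude that $h_D(z(\phi))\to\phi$ in probability.

Suppose that, for some $\varepsilon>0$ and along a subsequence, $s_{\min}(\Gamma)^2\ge(z_*+\varepsilon)k^2/D$ with probability bounded away from zero. By a diagonal argument, we can choose outcomes in these events for which $h_D(z(\phi))\to\phi$ for every rational $\phi\in(0,1)$.

These $h_D$ are Stieltjes transforms of positive measures on $[z_*+\varepsilon,\infty)$, and they are bounded at a negative point. They are therefore locally bounded off that half-line. By Montel's theorem a subsequence has an analytic limit $h$, which is real on $(-\infty,z_*+\varepsilon)$. By the identity theorem,
$$z\,h(z)\big(h(z)+\rho\big)=h(z)-1.$$
The discriminant $(z\rho-1)^2-4z$ of this quadratic is negative just to the right of $z_*$. This contradiction proves the upper bound.

Finally, let $\rho=\infty$. Split the rows into blocks of size $LD$, for a fixed integer $L\geq2$. By the case already proved, all but an $o_P(1)$ fraction of the blocks have squared least singular value at least $(1-o(1))(\sqrt L-1)^2D$. Summing over blocks and letting $L\to\infty$ gives $s_{\min}(\Gamma)^2\ge(1-o_P(1))N$. Conversely, any fixed column of $\Gamma$ has squared norm $(1+o_P(1))N$. ∎

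### 4.3 Probability of a false discovery

Labels concern the largest residual of a potential label, whereas singular values concern the mean square residual. We therefore consider
$$w(\Gamma)=\min_{|\theta|=1}\max_{a\le N}|\langle\theta,\Phi(X_a)\rangle|.$$
This is the half-width of the narrowest centred slab in feature space that contains the noise. At the first sample size where it is typically nonzero, its law is also universal.

**Theorem 16.** *Let $\Phi$ be admissible and $N=D\to\infty$. For every $t\ge0$,*
$$\mathbb P\Big(w(\Gamma)\le\sqrt{\tfrac\pi2}\,\frac tD\Big)\longrightarrow1-e^{-t-t^2/2}.$$

**Proof.** By Theorem 12, $\Gamma$ is invertible with probability tending to one. Let $c_1,\dots,c_D$ be the columns of $\Gamma^{-1}$. By duality,
$$\frac1{w(\Gamma)}=\max_{|e|=1}\sum_{a=1}^D|\langle e,c_a\rangle|.$$

In the notation of the proof of Theorem 12,
$$\Gamma^{-1}=\big[\,\Gamma_n^+-ZB^{-1}Y,\ \ ZB^{-1}\,\big].$$
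Step 2 of that proof shows that $\|\Gamma^{-1}\|_F^2=O_P(D)$.

Conditionally on the unordered set of rows, the last $n$ columns of $\Gamma^{-1}$ form a uniform sample without replacement. We compare with sampling with replacement (Hoeffding, 1963), and then apply symmetrisation and the contraction principle (Ledoux and Talagrand, 1991). This gives the conditional bound
$$\mathbb E\sup_{|e|=1}\Big|\frac1n\sum_{a>D-n}|\langle e,c_a\rangle|-\frac1D\sum_{a\le D}|\langle e,c_a\rangle|\Big|\le\frac{4\|\Gamma^{-1}\|_F}{\sqrt{nD}}.$$
Since those columns are $ZB^{-1}$,
$$\frac1{Dw(\Gamma)}=\frac1{nw(B)}+O_P(n^{-1/2}).$$

For fixed $n$, the matrix $B$ is asymptotically Gaussian, so it remains to treat Gaussian $B$ as $n\to\infty$. Here $1/w(B)$ is the largest $\ell^1$ norm of $\sum_ib_i^{-1}\langle f_i,e\rangle e_i$ over unit vectors $e$. The terms with $i>q$ contribute at most $\sqrt n/b_{q+1}$, which is $O_P(n/\sqrt q)$ by (9).

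The span of $e_1,\dots,e_q$ is a uniformly random subspace of fixed dimension. By the law of large numbers, the $\ell^1$ norm on it is uniformly $(1+o_P(1))\sqrt{2n/\pi}$ times the Euclidean norm. Hence
$$\frac1{nw(B)}=\frac{\sqrt{2/\pi}+o_P(1)}{\sqrt n\,b_1}+O_P(q^{-1/2}).$$
Let $n\to\infty$ and then $q\to\infty$, and apply Lemma 11. ∎

We can now bound false discoveries for all potential labels at once. For $f=\langle\theta,\Phi\rangle$ with $|\theta|=1$, put
$$\delta_f(w)=\min\big\{\mu(0\le f\le w),\ \mu(-w\le f\le0)\big\}.$$
Let $\mathcal F_w$ be the event that some such $f$ is a $(\mu,\delta)$-label for the noise, with $\delta\le\delta_f(w)$.

**Corollary 17.** *Let $\Phi$ be admissible and $D\to\infty$.*

1. *If $N-D\to\infty$ and $w=(1-\varepsilon)(1-\sqrt{D/N})$ for a fixed $0<\varepsilon<1$, then $\mathbb P(\mathcal F_w)\to0$.*
2. *If $N=D$ and $w=\sqrt{\pi/2}\,t/D$ for a fixed $t>0$, then $\limsup\mathbb P(\mathcal F_w)\le1-e^{-t-t^2/2}$.*

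**Proof.** As in Lyons and Perez Arribas (2018), an interval containing $0$ and all the values $f(X_a)$ contains $[0,w(\Gamma)]$ or $[-w(\Gamma),0]$. Thus $\mathcal F_w$ implies $w(\Gamma)<w$. For the first part, use $w(\Gamma)\ge s_{\min}(\Gamma)/\sqrt N$ and Theorem 15. For the second, use Theorem 16. ∎

## 5 Conclusion

For admissible feature maps in high dimension, the least singular value produced by pure noise is asymptotically that of a Gaussian matrix, for every $N\ge D$. The singular value computed by the labelling algorithm can therefore be calibrated, on any cloud not itself selected using the data, from $N$ and $D$ alone.

The proofs use independence of the points, but no independence among the features. Under comparison of moments, concentration of quadratic forms at any polynomial rate forces the final null spaces to be Gaussian. Remark 4 shows that no slower rate suffices.

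Two questions remain. For polynomial features, our results require a fixed degree and a growing number of variables, and we have not determined how fast the degree may grow. Also, Theorem 16 gives the exact limit law of the width of the narrowest slab, while Corollary 17 gives only a bound in terms of its $\mu$-measure. An exact law for that measure would need information about $\mu(f\in I)$ on intervals of length $1/D$, which we have not obtained.
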